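# The Round Complexity of Distributed Gaussian Least Squares: Local Heavy Ball Is Optimal among All Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-ball momentum is used in distributed and federated learning because fewer iterations mean fewer communication rounds. On quadratic objectives with anisotropic gradient noise, it approaches the statistical rate in $\tilde O(\sqrt\kappa)$ iterations. This does not tell us how many rounds are necessary, since machines that sample from one distribution can do much more than exchange gradients. We determine that number for well-specified Gaussian linear regression. Let each of $m$ machines hold $n$ i.i.d. samples in dimension $d$ and broadcast $O(d\ln d)$ bits per round. When $m\le d^{1-\Omega(1)}$ and $d/n$ exceeds a fixed power of $\kappa\ln d$, reaching a statistically attainable excess risk $\epsilon$ takes
$$\Theta\Big(1+\sqrt\kappa\,\ln\frac1\epsilon\cdot\frac{\ln(d/n)}{\ln m}\Big)$$
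rounds. The lower bound covers all randomized protocols, with arbitrary messages and unlimited local computation, and extends to $d^{2-\Omega(1)}$ bits per round in total. The upper bound is attained by heavy ball with local steps. Local computation therefore saves a factor of order $\ln m/\ln(d/n)$ over large-batch heavy ball, and no protocol saves more.

## 1 Introduction

Data-parallel training minimizes a population loss
$$f(w)=\mathbb E_\xi\,[f(w,\xi)]$$
using samples spread over many machines. Synchronization is slow, so the number of communication rounds is a central measure of cost. The usual way to reduce it is to combine a large batch with heavy-ball momentum (Polyak, 1964).

Pan et al. (2024) justified this practice for quadratic objectives whose gradient noise has covariance at most $\sigma^2H$, where $H$ is the Hessian. They showed that stochastic heavy ball (SHB) with step decay reaches excess risk $\tilde O(d\sigma^2/N)$ from $N$ samples in $\tilde O(\sqrt\kappa)$ iterations. Their motivation was to save rounds in distributed and federated learning, and their benchmark for $\sqrt\kappa$ was the classical lower bound for gradient oracles.

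That benchmark does not limit a distributed protocol. A machine may solve local problems, build preconditioners, or send any function of its data. With i.i.d. data these options can be very powerful. If the gradient noise is purely additive, averaging independent local runs of SHB once reproduces the large-batch iterate, by linearity. If each machine has $2d$ Gaussian samples, averaging the local least-squares solutions once is already optimal. The remaining case is that of a model larger than each local dataset: *how many rounds are needed when all machines sample from the same distribution, but each has fewer samples than parameters?*

The standard argument for round lower bounds places the links of a hard chain on different machines, so that progress along the chain forces communication. Gaussian data offer no such separation. Every sample carries information about every link, and the inputs of different machines are dependent through the unknown covariance. In fact, the machines can cross several links in one round. This raises a second question: *how much can local computation improve on large-batch heavy ball?*

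We answer both questions, up to constant factors, for Gaussian least squares, the basic example of anisotropic gradient noise.

### 1.1 Our Contributions

1. We prove a round lower bound for i.i.d. Gaussian regression that holds for every protocol with $d^{2-\delta}$ bits per round (Theorem 1). The dimension need only be polynomial in $\sqrt\kappa\ln(1/\epsilon)$. For $n\le d^{1-\delta}$ the bound is $\Omega(\sqrt\kappa\ln(1/\epsilon))$. The multi-round bounds of Arjevani and Shamir (2015) restrict the algorithm and do not apply to randomly split data. Theorem 1 has neither limitation, and it uses the standard Gaussian model.
2. We give a matching algorithm (Theorem 2). Each machine takes about $\ln m/\ln(d/n)$ heavy-ball steps per round at the full step size. The local runs may be unstable, but their average is accurate. The logarithmic factor in Theorem 1 is therefore real.
3. We introduce a *layer elimination* argument for machines with overlapping information. It shortens the chain by one link and shrinks the last round of the protocol. Its errors add up along the chain instead of multiplying, which is what keeps the dimension polynomial.

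## 2 Related Work

**Momentum and large batches:** Jain et al. (2018) accelerated stochastic least squares with a Nesterov-type method, and Pan et al. (2024) treated heavy ball with step decay. Morwani et al. (2026) and Garg and Dereziński (2026) study how the benefit of momentum depends on the batch size. These works analyze particular algorithms.

**Round lower bounds for restricted algorithms:** Arjevani and Shamir (2015) proved that $\Omega(\sqrt\kappa\ln(1/\epsilon))$ rounds are needed for adversarially split quadratics, under a span assumption on the algorithm. Lee et al. (2017) treated randomly partitioned finite sums, also for a restricted class of algorithms, using sparse components of which each machine misses some. Woodworth et al. (2021) and Novoselov et al. (2026) prove lower bounds in oracle models. Woodworth et al. (2020) showed that local methods need very little communication on quadratics with bounded gradient noise.

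**Lower bounds for arbitrary messages:** Tsitsiklis and Luo (1987), Korhonen and Alistarh (2021) and Ghadiri et al. (2024) bound the total number of bits on worst-case inputs. Duchi et al. (2014) and Braverman et al. (2016) do so for statistical estimation. Quadratic lower bounds for a single round or pass appear in Arjevani and Shamir (2015) and Dagan et al. (2019). These results do not give a number of rounds that grows with $\kappa$ for Gaussian data.

**Techniques:** Our instance is Nesterov's (2004) chain with random rotations as links. It is a continuous form of pointer chasing (Nisan and Wigderson, 1993), and our induction is modeled on round elimination (Miltersen et al., 1998). Bounding the score of a message by its length follows Barnes et al. (2020). Making a protocol announce the directions it has learned about resembles the clean-up step of Girish et al. (2023). Our algorithm combines variance reduction (Johnson and Zhang, 2013) with unbiased products of independent Hessian estimates (Agarwal et al., 2017).

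In contrast to these works, we restrict neither the algorithm nor the content of its messages, we use i.i.d. Gaussian data, and we obtain matching bounds.

## 3 Main Theory

### 3.1 Problem Setup

An instance is a pair $(H,w_*)$ with
$$\kappa^{-1}I\preceq H\preceq I,\qquad \|w_*\|_H^2:=w_*^\top Hw_*\le1.$$
A sample is $(x,y)$, where $x\sim\mathcal N(0,H)$ and $y=\langle w_*,x\rangle+\xi$ with independent $\xi\sim\mathcal N(0,1)$. The loss $f(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$ has excess risk $\frac12\|w-w_*\|_H^2$.

Each of $m$ machines holds $n$ independent samples, and $N=mn$. In each round all machines simultaneously broadcast $b$ bits each. A message is any measurable function of the sender's data, all earlier messages, and private and shared randomness. The output $\hat w$ is a function of the messages and the shared randomness.

A protocol is *$\epsilon$-accurate* if, on every instance, $\|\hat w-w_*\|_H^2\le\epsilon$ with probability at least $2/3$. Let $R^*$ be the least number of rounds of such a protocol, and put
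$$k_*=\sqrt\kappa\,\ln(1/\epsilon).$$

Fix $\delta\in(0,1)$, and let $C_0$ be a sufficiently large constant depending only on $\delta$.

**Assumption 1.** (Attainable accuracy) $\kappa\ge4$ and $C_0d/N\le\epsilon\le e^{-20}$.

**Assumption 2.** (Small local datasets) $d\ge3$ and $n\le d/(k_*\ln d)^{C_0}$.

**Assumption 3.** (Subquadratic communication) $b\ge C_0\,d\ln d$ and $mb\le d^{2-\delta}$.

For example, one may take $n=d^{0.8}$, $m=d^{0.5}$, $\kappa=d^{c}$ for a small $c>0$, and $\epsilon$ of the order of the centralized rate $d/N$. We will often use the consequences
$$(k_*\ln d)^{C_0}\le d/n\le m\le d^{1-\delta},\qquad n\ge d^\delta,\qquad \epsilon\ge 1/m.\tag{3.1}$$
Since $k_*\ge40$, a large $C_0$ also forces $d$ to be large.

**Remark 1.** The gradient noise at $w$ has covariance at most $(1+2\|w-w_*\|_H^2)H$. The anisotropic noise condition of Pan et al. (2024) thus holds on every bounded set.

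### 3.2 Limits of Arbitrary Protocols

**Theorem 1.** *Under Assumptions 1–3,*
$$R^*\ \ge\ \frac{\delta^2}{5000}\cdot\sqrt\kappa\,\ln\frac1\epsilon\cdot\frac{\ln(d/n)}{\ln(mb/d)}.$$

If $n\le d^{1-\delta}$, the last factor is at least $\delta$. In that regime no combination of local training, compression, sketching and preconditioning improves on the round count of large-batch heavy ball by more than a constant factor.

Some form of Assumptions 2 and 3 is necessary. For $n\ge2d$, the average of the local least-squares solutions has expected error $d/(m(n-d-1))=O(d/N)$ after one round. For $mb\gg d^2\ln d$, one round can broadcast enough feature vectors to precondition the problem, which removes the dependence on $\kappa$.

The proof has three steps.

First, we hide random rotations $U_1,U_2,\dots$ in the covariance, so that the $i$-th block of $w_*$ is proportional to $u_i=U_i\cdots U_1u_0$. An accurate protocol must find $u_i$ for some $i$ of order $k_*$.

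Second, we remove the last rotation. We extend the protocol so that the machines announce the directions in which their messages are sensitive to $U_i$. Integration by parts on the orthogonal group shows that the announced directions capture $u_{i-1}$ almost as well as the original output captures $u_i$. The original last-round messages can then be dropped, and only their announcements kept.

Third, we show that announcements are cheaper than the messages they describe. Most machines send a much shorter message and a few send a longer one, so a concave measure of cost contracts. After $O(\ln(mb/d)/\ln(d/n))$ rotations have been removed, the last round is empty with high probability. The details are in Appendix A.

### 3.3 Optimality of Local Heavy Ball

The algorithm below runs heavy ball on the linear system for a Newton correction. Its local steps use independent minibatches, so their result is an unbiased estimate of the same number of exact steps. Each step may multiply the second moment by roughly $d/n$. Averaging over the machines compensates for about $\ln m/\ln(d/n)$ such steps.

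> **Algorithm 1: Local stochastic heavy ball**
>
> **Input:** local steps $s$, rounds per epoch $S$, momentum $\beta=(1-1/\sqrt\kappa)^2$.
>
> Set $\bar w=0$. Repeat the following epoch 9 times, then return $\bar w$.
>
> 1. In one round, let $g$ be minus the average gradient at $\bar w$ over $\lfloor m/18\rfloor$ unused machines. Set $(z,z^-)=(0,0)$.
> 2. Repeat for $S$ rounds. Each of $\lfloor m/(18S)\rfloor$ unused machines starts from $(z,z^-)$ and performs $s$ updates
> $$(z,z^-)\leftarrow\big(z+\beta(z-z^-)-(\hat Hz-g),\ z\big),$$
> where $\hat H$ is the average of $xx^\top$ over a fresh minibatch of $\lfloor n/s\rfloor$ local samples. The resulting pairs are broadcast and averaged.
> 3. Set $\bar w\leftarrow\bar w+z$.

**Theorem 2.** *Under Assumptions 1–3, for an absolute constant $C$,*
$$R^*\le C\Big(1+\sqrt\kappa\,\ln\frac1\epsilon\cdot\frac{\ln(d/n)}{\ln m}\Big).$$
*The bound is attained with messages of $O(d\ln d)$ bits, by full-batch heavy ball if $m\le(d/n)^8$ and by Algorithm 1 otherwise.*

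The proof is in Appendix B. Since $R^*$ is a positive integer, the two theorems give the following.

**Corollary 3.** *Under Assumptions 1–3, if $b\le md$, then*
$$R^*=\Theta_\delta\Big(1+\sqrt\kappa\,\ln\frac1\epsilon\cdot\frac{\ln(d/n)}{\ln m}\Big).$$

The gain from local steps can be unbounded. If $\kappa$ and $d/n$ are polylogarithmic in $d$ and $m=\sqrt d$, it is of order $\ln d/\ln\ln d$.

## 4 Conclusion

We have determined the round complexity of distributed Gaussian least squares when local datasets are small and communication is subquadratic. Identically distributed data do not remove the factor $\sqrt\kappa\ln(1/\epsilon)$. They reduce it by a factor of order $\ln m/\ln(d/n)$, and heavy ball with local steps achieves this reduction. We have not optimized the constants, and our results do not cover the window $d/(k_*\ln d)^{C_0}<n<2d$.

## A Proof for Section 3.2: Limits of Arbitrary Protocols

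The proof is organized as follows.

- A.1 reduces regression to a game of following random rotations.
- A.2 bounds what a transcript reveals about a rotation by the gradient of its likelihood.
- A.3 shows how machines can announce the large directions of that gradient.
- A.4 combines these tools to remove one rotation.
- A.5 iterates the removal.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $P_F$ is the orthogonal projection onto $F$, and $\mathrm{Ent}$ is Shannon entropy in nats. The letters $C,C_1,C_2$ denote absolute constants. Standard tools are collected in Appendix C.

### A.1 From Regression to a Rotation Game

Put
$$k=\lceil k_*/20\rceil,\qquad p=\Big\lfloor\frac d{2k+1}\Big\rfloor,\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$
Then $\sqrt\kappa\le k\le k_*$, $\ n\le d/(6k)\le p$, and $1-\rho^2\ge1/\kappa$.

**The game of depth $i$.** A unit vector $u_0\in\mathbb R^p$ and matrices $A_{j,a}\in\mathbb R^{p\times n}$ with $\|A_{j,a}\|\le3\sqrt p$ are fixed and known to everyone. Draw independent Haar matrices $U_1,\dots,U_i\in O(p)$ and set $u_a=U_au_{a-1}$. Machine $j$ receives
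$$Y_{j,a}=\rho\,U_aA_{j,a}+\sqrt{1-\rho^2}\,G_{j,a},\qquad a=1,\dots,i,$$
where the $G_{j,a}$ are independent standard Gaussian matrices.

A *strategy* $\Pi$ is a broadcast protocol whose messages $M_{j,t}$ take countably many values and whose output is a subspace $F\subseteq\mathbb R^p$. Define
$$\mathrm{val}(\Pi)=\mathbb E\|P_Fu_i\|,\qquad r(\Pi)=\mathbb E\dim F/p.$$
A finite-valued part $\chi$ of the shared randomness is designated as the *coins*. *Budgets* for $\Pi$ are numbers $b_{j,t}(\chi)$ that bound the entropy of $M_{j,t}$ conditionally on each value of $\chi$.

**Lemma 1.** *If an $\epsilon$-accurate $R$-round protocol exists, then some game of depth $i\in(k,2k]$ has an $R$-round strategy with all budgets equal to $b$, with $r\le1/p$ and with $\mathrm{val}\ge0.4$.*

*Proof.* Let
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \psi=1-\rho q=\frac{2\sqrt\kappa}{\kappa+1}.$$
Given $U_1,\dots,U_{2k}$, generate a sample from independent vectors $a_1,\dots,a_{2k},g_1,\dots,g_{2k}\sim\mathcal N(0,I_p)$, $\ c_0,a_{2k+1}\sim\mathcal N(0,\psi I_p)$ and $\xi'\sim\mathcal N(0,1/2)$ by setting
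$$c_i=\rho U_ia_i+\sqrt{1-\rho^2}\,g_i\quad(1\le i\le2k),$$
$$x_i=a_{i+1}-c_i\quad(0\le i\le2k),\qquad y=-\frac{\langle u_0,c_0\rangle}{\sqrt\psi}+\xi'.$$
Let $x$ consist of the blocks $x_i$, padded to dimension $d$ with independent $\mathcal N(0,2)$ coordinates.

The covariance $H$ is block tridiagonal. Its diagonal blocks are $2I$, except that $H_{00}=H_{2k,2k}=(1+\psi)I$, and $H_{i,i-1}=-\rho U_i$. A blockwise rotation replaces every $U_i$ by $I$. Since $1-\rho\le\psi\le1$, Gershgorin's theorem puts the spectrum in $[2-2\rho,\,2+2\rho]$. The ratio of these endpoints is $\kappa$.

The only nonzero block of $\mathbb E[yx]$ is $\sqrt\psi\,u_0$, in position $0$. The identities $\rho(q+q^{-1})=2$, $(1+\psi)q=\rho$ and $1+\psi-\rho q=2\psi$ show that $w_*=H^{-1}\mathbb E[yx]$ has blocks
$$w_{*,i}=\frac{q^i}{2\sqrt\psi}\,u_i.$$
Hence $\|w_*\|_H^2=1/2$, while $\mathbb Ey^2=3/2$. By joint Gaussianity the residual is $\mathcal N(0,1)$ and independent of $x$. Dividing $x$ by $\sqrt{2+2\rho}$ gives a valid instance and does not change the risk, so we keep the present scale.

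Let $F_i$ be the span of the $i$-th block of $\hat w$. If $\|\hat w-w_*\|_H^2\le\epsilon$, then
$$\epsilon\ge\frac{2-2\rho}{4\psi}\,q^{4k}\sum_{i=k+1}^{2k}\mathrm{dist}(u_i,F_i)^2,\qquad\text{where}\quad\frac{2-2\rho}{4\psi}=\frac1{2\sqrt\kappa}\ge\frac1{2k}.$$
For $\kappa\ge4$ we have $\ln(1/q)\le2.2/\sqrt\kappa$ and $k/\sqrt\kappa\le\frac1{20}\ln\frac1\epsilon+\frac12$. The average squared distance is therefore at most $2e^{4.4}\epsilon^{0.56}<1/16$, and the average of $\|P_{F_i}u_i\|$ is at least $3/4$. Taking the $U_i$ to be Haar, we find $i\in(k,2k]$ with $\mathbb E\|P_{F_i}u_i\|\ge1/2$.

For each layer, collect the $n$ copies of its vector $a$ on machine $j$ as the columns of a matrix $A_{j,\cdot}$. Each such Gaussian matrix has norm above $3\sqrt p$ with probability at most $e^{-p/2}$, and $2kme^{-p/2}\le0.1$. So we can fix matrices of norm at most $3\sqrt p$ for which the conditional expectation of $\|P_{F_i}u_i\|$ is at least $0.4$.

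In the resulting game of depth $i$, the columns of $Y_{j,1},\dots,Y_{j,i}$ are the vectors $c_1,\dots,c_i$ of machine $j$. The machines draw $U_{i+1},\dots,U_{2k}$ from shared randomness, complete their samples privately, and run the protocol. ∎

### A.2 Bounding the Hidden Part of a Rotation

**Lemma 2.** *Fix a unit vector $u$ and subspaces $F,V_{\rm in},V_{\rm out}\subseteq\mathbb R^p$. Let $P$ and $Q$ project onto $V_{\rm in}^\perp$ and $V_{\rm out}^\perp$. For Haar $U$, put $E=V_{\rm in}+U^\top V_{\rm out}$ and $v=P_{E^\perp}u$. Then every smooth $\ell:\mathbb R^{p\times p}\to[0,\infty)$ satisfies*
$$p\,\mathbb E\big[\ell(U)\|P_FUv\|^2\big]\le\mathbb E\big[\ell(U)(\dim F+\dim E)\big]+2\,\mathbb E\|Q\,\nabla\ell(U)\,P\|.$$

*Proof.* Condition on the restriction of $U$ to $V_{\rm in}$. The rest of $U$ is a uniform isometry from $V_{\rm in}^\perp$ onto $(UV_{\rm in})^\perp$. Condition further on the restriction of $U^\top$ to $V_{\rm out}$. This reveals the inverse of that isometry on a fixed subspace. What remains is a uniform isometry from $E^\perp$ onto $(UE)^\perp$. Thus $E$ and $v$ are now fixed, and the conditional law is invariant under $U\mapsto UO$ for every orthogonal $O$ that fixes $E$ pointwise. Write $\mathbb E'$ for the conditional expectation.

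Let $e_1,\dots,e_h$ be an orthonormal basis of $E^\perp$. Put $X_{ac}=e_ae_c^\top-e_ce_a^\top$, and let $\partial_{ac}$ be the derivative along $U\exp(tX_{ac})$. Set
$$B=P_{E^\perp}U^\top P_FUP_{E^\perp},\qquad \varphi=v^\top Bv=\|P_FUv\|^2,\qquad z=Bv.$$
With sums over $a<c$, we have $\sum X_{ac}^2=-(h-1)P_{E^\perp}$ and $\sum(X_{ac}v)(X_{ac}v)^\top=\|v\|^2P_{E^\perp}-vv^\top$. Consequently
$$\sum\partial_{ac}^2\varphi=2\|v\|^2\operatorname{tr}B-2h\varphi,\qquad \sum(\partial_{ac}\varphi)X_{ac}=2(zv^\top-vz^\top).$$
Invariance gives $\mathbb E'\,\partial_{ac}(\ell\,\partial_{ac}\varphi)=0$. Summing over $a<c$,
$$\mathbb E'\big[\ell\,(h\varphi-\|v\|^2\operatorname{tr}B)\big]=\mathbb E'\big[(Uz)^\top\nabla\ell\,v-(Uv)^\top\nabla\ell\,z\big].$$
The vectors $z,v$ have norm at most one and lie in $V_{\rm in}^\perp$, while $Uz,Uv\in V_{\rm out}^\perp$. So the right side is at most $2\mathbb E'\|Q\nabla\ell P\|$. Finally, $\operatorname{tr}B\le\dim F$ and $h\varphi\ge p\varphi-\dim E$. ∎

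### A.3 Announcing the Large Directions

Fix $\alpha,\gamma\in(0,1)$, and write
$$\tau=\alpha\gamma^2p,\qquad \Lambda=\ln(2mp).$$
Let $\mathcal L_h$ be the set of points of $h^{-1/2}\mathbb Z^h$ with norm at most $2$.

**Lemma 3.** *Let $\Delta_1,\dots,\Delta_m\in\mathbb R^{p\times n}$ be independent, centered and square integrable, with $n\le p$. Let $A_j\in\mathbb R^{p\times n}$ be fixed, with $\|A_j\|\le3\sqrt p$. Let $\chi_j$ be independent Bernoulli($\alpha$) coins, independent of the $\Delta_j$. From $\Delta_j$, its law, $\chi_j$ and private randomness, machine $j$ can form finite lists $\mathcal I_j$ in $\mathcal L_n$ and $\mathcal O_j$ in $\mathcal L_p$ with the following properties.*

*(i) For each value of the coins,*
$$\mathbb E|\mathcal I_j|\le2\,\mathbb E\|\Delta_j\|_F^2/\tau,\qquad \mathbb E|\mathcal O_j|\le2\chi_j\,\mathbb E\|\Delta_j\|_F^2/\tau.$$

*(ii) Let $P$ project onto the orthogonal complement of all $A_jw$ with $w\in\mathcal I_j$, and $Q$ onto that of all vectors in the $\mathcal O_j$. Averaging also over the coins,*
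$$\mathbb E\Big\|Q\sum_j\Delta_jA_j^\top P\Big\|\le C\Lambda^{3/2}\gamma p.$$

*Proof.* **Symmetric case.** Suppose first that each matrix, now written $S_j$, has the same law as its negative.

For each eigenpair $(\varsigma,w)$ of $S_j^\top S_j$ with $\varsigma>0$, run $\lceil\varsigma/\tau\rceil$ independent trials with success probability $(\varsigma/\tau)/\lceil\varsigma/\tau\rceil$. For each success, append an independent rounding $\hat w$ of $w$ (Lemma 6) to $\mathcal I_j$. If $\chi_j=1$, form $\mathcal O_j$ from $S_jS_j^\top$ in the same way. Otherwise leave it empty. Given $S_j$,
$$\mathbb E|\mathcal I_j|=\|S_j\|_F^2/\tau,\qquad \mathbb E\sum_{\hat w\in\mathcal I_j}\hat w\hat w^\top\succeq S_j^\top S_j/\tau,$$
and similarly for $\mathcal O_j$ when $\chi_j=1$.

Let $P_j$ project onto the orthogonal complement of $\mathcal I_j$ in $\mathbb R^n$, and put $\tilde S_j=S_jP_j$. Condition on the $S_j$ and apply Lemma 7 to the trials, with a failed trial contributing zero. We do this three times:

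- for the matrices $A_j\hat w\hat w^\top A_j^\top$, of norm at most $36p$;
- for the matrices $\hat w\hat w^\top$, of norm at most $4$, placed in the $j$-th diagonal block of an $mn\times mn$ matrix;
- given the coins, for the outer products of the vectors in the $\mathcal O_j$.

In each case the relevant projection annihilates the realized sum. We obtain
$$\mathbb E\Big\|P\sum_jA_jS_j^\top S_jA_j^\top P\Big\|\le72p\tau\Lambda,\tag{A.1}$$
$$\mathbb E\max_j\|\tilde S_j\|^2\le8\tau\Lambda,\qquad \mathbb E\Big\|Q\sum_j\chi_jS_jS_j^\top Q\Big\|\le8\tau\Lambda.$$

The $\tilde S_j$ are independent of the coins. Conditioning on them and applying Lemma 7 to $\chi_j\tilde S_j\tilde S_j^\top$ gives
$$\frac\alpha2\sum_j\tilde S_j\tilde S_j^\top\preceq\sum_j\chi_jS_jS_j^\top+\zeta I,\qquad \mathbb E\zeta\le8\tau\Lambda^2.$$
Therefore
$$\mathbb E\Big\|Q\sum_j\tilde S_j\tilde S_j^\top Q\Big\|\le32\tau\Lambda^2/\alpha.\tag{A.2}$$

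Put $K_j=QS_jA_j^\top P$. Since $A_j^\top P=P_jA_j^\top P$, we also have $K_j=Q\tilde S_jA_j^\top P$. By (A.1) and (A.2),
$$\mathbb E\max\Big(\Big\|\sum_jK_j^\top K_j\Big\|,\Big\|\sum_jK_jK_j^\top\Big\|\Big)\le360\,p\tau\Lambda^2/\alpha.$$
The lists do not depend on the signs of the $S_j$. We may therefore multiply the $K_j$ by independent random signs without changing the law of their sum. Lemma 8 gives
$$\mathbb E\Big\|\sum_jK_j\Big\|\le27\Lambda^{3/2}\sqrt{p\tau/\alpha}.\tag{A.3}$$
This argument is valid for any threshold $\tau>0$.

**General case.** Machine $j$ extends $\Delta_j$ to an i.i.d. sequence. Let $\bar\Delta_{j,e}$ be the mean of its first $2^e$ terms, and put $S_{j,e}=\bar\Delta_{j,e}-\bar\Delta_{j,e+1}$. Each $S_{j,e}$ is half the difference of two i.i.d. matrices, so its law is symmetric. Moreover,
$$\Delta_j=\sum_{e\ge0}S_{j,e}\ \text{ in }L^2,\qquad \mathbb E\|S_{j,e}\|_F^2=2^{-e-1}\,\mathbb E\|\Delta_j\|_F^2.$$
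For each $e$, apply the symmetric case with threshold $2^{-e/2}\tau$, and concatenate the lists. Property (i) follows from $\sum_e2^{-e/2-1}<2$. Longer lists can only decrease each projected norm. So (ii) follows by summing (A.3), whose terms decay as $2^{-e/4}$. ∎

### A.4 Layer Elimination

Fix $\theta\in[1/2,1)$. We measure the cost of a strategy by
$$\Psi_t=\mathbb E\sum_jb_{j,t}(\chi)^\theta,\qquad \Psi=\sum_t\Psi_t.$$

**Lemma 4.** *There are absolute constants $C_1,C_2$ for which the following holds. Suppose that*
$$\max(n,\sqrt p)\le\alpha^2p,\qquad \Lambda^2\le\sqrt p,\qquad \gamma\ge p^{-1/2},\qquad \lambda:=C_1\gamma^{-2}\alpha^{1-\theta}\le\tfrac14.$$
*Let $\Pi$ be a strategy with $R\ge1$ rounds for depth $i\ge1$, with $\Psi\le p^2$ and all budgets at least $e^{-\sqrt p}$. Then there is an $R$-round strategy $\Pi'$ for depth $i-1$ such that:*

*(a) $\Psi'_t\le(1+2\lambda)\Psi_t$ for $t<R$, and $\Psi'_R\le2\lambda\Psi_R$. Budgets in rounds $t<R$ do not decrease, and those in round $R$ are at least $\alpha$ times their old values.*

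*(b) $r(\Pi')\le32\Psi/(\tau p)^\theta$.*

*(c) $\mathrm{val}(\Pi)\le\mathrm{val}(\Pi')+\big(r(\Pi)+r(\Pi')+C_2\sqrt\kappa\,R^{3/2}\Lambda^3\gamma\big)^{1/2}$.*

*(d) The last round of $\Pi'$ can be deleted without increasing $r$, at a loss in value of at most $32\Psi_R/\tau^\theta$.*

*Proof.* Write $U=U_i$ and $A_j=A_{j,i}$. Let $D=\lceil2\Lambda\rceil+1$, $\ L=RD$ and $\nu^2=(1-\rho^2)/(L+1)$. Add independent Bernoulli($\alpha$) coins $\chi_{j,l}$, for $j\le m$ and $l\le L$, to the coins of $\Pi$.

Let $\omega_j$ consist of machine $j$'s data in layers below $i$, its private randomness in $\Pi$, and all shared randomness. Let $\omega$ consist of all the $\omega_j$ together with $U_1,\dots,U_{i-1}$. It is independent of $U$.

**Step 1: splitting the noise.** Using independent standard Gaussian matrices $G_j^{(l)}$, define
$$Z_j^{(L+1)}=\rho UA_j,\qquad Z_j^{(l)}=Z_j^{(l+1)}+\nu G_j^{(l)}\quad(l=L,\dots,0).$$
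We realize the data $Y_{j,i}$ as $Z_j^{(0)}$.

We construct an extended transcript $W=(W_{j,l})$, for $1\le l\le L$, divided into $R$ blocks of $D$ steps. In the first step of block $t$, $W_{j,l}$ is the original message $M_{j,t}$, computed from $Z_j^{(0)}$. In every other step $l$ of the block, $W_{j,l}$ is a pair of lists specified in Step 3. It is generated with fresh randomness from $Z_j^{(l)}$ and the *local history*
$$(\omega_j,\ M_{<t},\ W_{j,<l}),$$
where $M_{<t}$ denotes all original messages before round $t$. The rule does not otherwise involve $U$.

Define
$$\mathcal F_l=\sigma(\omega,U,W_{\le l},Z^{(\ge l+1)}),\qquad \mathcal F_l^-=\sigma(\omega,U,W_{<l},Z^{(\ge l+1)}).$$
For fixed values of the messages, the joint density of the $Z$'s and the messages is a product over machines. Hence, given $\mathcal F_l^-$, the tuples
$$(Z_j^{(0)},\dots,Z_j^{(l)},W_{j,l}),\qquad j=1,\dots,m,$$
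are independent. The law of the $j$-th tuple depends only on its local history and $Z_j^{(l+1)}$. We call this property *locality*.

**Step 2: decomposing the score.** Put
$$\Gamma_{j,l}=\mathbb E[G_j^{(l)}\mid\mathcal F_l],\qquad \Xi_{j,l}=G_j^{(l)}-\Gamma_{j,l-1},\qquad \Delta_{j,l}=\mathbb E[\Xi_{j,l}\mid\mathcal F_l].$$
Then
$$\Gamma_{j,0}=0,\qquad \Gamma_{j,l}=\Delta_{j,l}+\mathbb E[\Gamma_{j,l-1}\mid\mathcal F_l].\tag{A.4}$$

Since $G_j^{(l)}$ is $\mathcal F_{l-1}$-measurable,
$$\Xi_{j,l}=\mathbb E[G_j^{(l)}-G_j^{(l-1)}\mid\mathcal F_{l-1}].$$
Every $Z_j^{(l')}$ with $l'\ne l$ involves these two Gaussian matrices only through their sum, if at all. The messages $W_{<l}$ use only $Z^{(\le l-1)}$. The difference $G_j^{(l)}-G_j^{(l-1)}$ is therefore independent of $\mathcal F_l^-$. Because $\mathcal F_l^-\subseteq\mathcal F_{l-1}$, Jensen's inequality gives
$$\mathbb E[\Xi_{j,l}\mid\mathcal F_l^-]=0,\qquad \mathbb E\big[e^{\langle X,\Xi_{j,l}\rangle}\mid\mathcal F_l^-\big]\le e^{\|X\|_F^2}\quad\text{for all }X.$$

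By locality, $\Xi_{j,l}$ is a function of the local history, $Z_j^{(l)}$ and $Z_j^{(l+1)}$, and $\Delta_{j,l}=\mathbb E[\Xi_{j,l}\mid\mathcal F_l^-,W_{j,l}]$. This has three consequences.

- Given $\mathcal F_l^-$, the $\Delta_{j,l}$ are independent and centered.
- The matrix $\Delta_{j,l}$ and its conditional law are determined by the local history, $W_{j,l}$ and $Z_j^{(l+1)}$.
- By Lemma 9, for each value of the coins,
$$\mathbb E\|\Delta_{j,l}\|_F^2\le4\,\mathrm{Ent}(W_{j,l}).\tag{A.5}$$

The bound (A.5) involves only the current message, however long the earlier ones were. This is the purpose of splitting the noise.

**Step 3: the lists and their cost.** If $l$ is not the last step of its block, let $W_{j,l+1}$ be the pair of lists that Lemma 3 produces from $\Delta_{j,l}$, its conditional law and the coin $\chi_{j,l+1}$. Nothing up to step $l$ uses that coin. This rule has the form required in Step 1, so the construction is well defined by induction on $l$.

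Set $\bar b_{j,l}=b_{j,t}$ at the first step of block $t$. Within the block, set
$$\bar b_{j,l+1}=C\gamma^{-2}\big(\alpha+\chi_{j,l+1}/\alpha\big)\,\bar b_{j,l}$$
for a large absolute constant $C$. We claim that $\mathrm{Ent}(W_{j,l})\le\bar b_{j,l}$ for each value of the coins.

Suppose this holds at step $l$. By (A.5) and Lemma 3(i), each list at step $l+1$ has expected length at most $\mu=8\bar b_{j,l}/\tau$. Since $\mu\ge e^{-\sqrt p}\alpha^D/p$, the hypotheses give $\ln(1+1/\mu)=O(\sqrt p)=O(\alpha^2p)$. Lemma 6 and $n\le\alpha^2p$ then bound the entropy of the pair by
$$O\big(\mu\,(\alpha^2p+\chi_{j,l+1}\,p)\big)\le\bar b_{j,l+1}.$$
This proves the claim.

Since $\theta\ge1/2$, we have $\mathbb E(\alpha+\chi_{j,l}/\alpha)^\theta\le\alpha^\theta+\alpha^{1-\theta}\le2\alpha^{1-\theta}$. Take $C_1=2C$. If $l$ is the $h$-th step of block $t$, then
$$\mathbb E\sum_j\bar b_{j,l}^{\,\theta}\le\lambda^{h-1}\Psi_t.\tag{A.6}$$

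**Step 4: the score is small off the announced directions.** Let $P_l,Q_l$ be the projections of Lemma 3 formed from all lists up to step $l$, with $P_{L+1}=P_L$ and $Q_{L+1}=Q_L$. They are $\mathcal F_l$-measurable. Write $K(X)=\sum_jX_jA_j^\top$. We show that for every $l$,
$$\mathbb E\|Q_{l+1}K(\Delta_l)P_{l+1}\|\le C\Lambda^{3/2}\gamma p.\tag{A.7}$$

If $l$ is not last in its block, this is Lemma 3(ii). If it is last, (A.6) gives $\mathbb E(\sum_j\bar b_{j,l})^\theta\le e^{-2\Lambda}p^2\le1$. Conditional independence and (A.5) then yield
$$\mathbb E\|K(\Delta_l)\|_F\le6\sqrt p\;\mathbb E\Big(\sum_j\bar b_{j,l}\Big)^{1/2}\le6\sqrt p\le6\gamma p.$$

Let $a_l=\mathbb E\|Q_{l+1}K(\Gamma_l)P_{l+1}\|$. By (A.4), (A.7) and Jensen's inequality,
$$a_l\le C\Lambda^{3/2}\gamma p+\mathbb E\big\|\,\mathbb E[Q_lK(\Gamma_{l-1})P_l\mid\mathcal F_l]\,\big\|\le C\Lambda^{3/2}\gamma p+a_{l-1}.$$
Since $a_0=0$,
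$$\mathbb E\|Q_LK(\Gamma_L)P_L\|\le CL\Lambda^{3/2}\gamma p.\tag{A.8}$$

**Step 5: passing from $u_i$ to $u_{i-1}$.** Fix $\omega$, and let $\ell_{\mathsf w}(U)=\Pr(W=\mathsf w\mid U,\omega)$. The transcript depends on $U$ only through $Z_j^{(L)}=\rho UA_j+\nu G_j^{(L)}$. So $\ell_{\mathsf w}$ extends smoothly to all $p\times p$ matrices. Differentiating the Gaussian density gives
$$\nabla\ell_{\mathsf w}(U)=\frac\rho\nu\,\ell_{\mathsf w}(U)\,K(\Gamma_L)\big|_{W=\mathsf w}.$$

Let $V_{\rm in}=\ker P_L$, $\ V_{\rm out}=\ker Q_L$, $\ E=V_{\rm in}+U^\top V_{\rm out}$ and $v=P_{E^\perp}u_{i-1}$. For fixed $\omega$ and $\mathsf w$, the vector $u_{i-1}$ and the subspaces $F,V_{\rm in},V_{\rm out}$ are fixed. Apply Lemma 2 to $\ell_{\mathsf w}$, sum over $\mathsf w$, and average over $\omega$. With (A.8), $1/\nu\le\sqrt{2L\kappa}$ and $L\le4R\Lambda$, we get
$$\mathbb E\|P_FUv\|^2\le r(\Pi)+\frac{\mathbb E\dim E}p+C_2\sqrt\kappa\,R^{3/2}\Lambda^3\gamma.\tag{A.9}$$
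Since $U$ is an isometry, we also have
$$\|P_Fu_i\|\le\|P_Eu_{i-1}\|+\|P_FUv\|.\tag{A.10}$$

**Step 6: the new strategy.** In the game of depth $i-1$, the machines draw $U$ from shared randomness and generate the matrices $Z_j^{(l)}$ privately. In round $t<R$, machine $j$ sends its whole block $t$. One round suffices, because that block uses the other machines' messages only through $M_{<t}$. In round $R$, it computes its block and sends only the lists. The output is $E$, which is determined by the lists and $U$.

The new budgets are the sums of the $\bar b_{j,l}$ over the steps sent. Part (a) follows from (A.6) and the subadditivity of $x^\theta$. Part (c) follows from (A.9) and (A.10).

Given the coins, the expected number of vectors listed in block $t$ is at most $(16/\tau)\sum_{j}\sum_{l\in\text{block }t}\bar b_{j,l}$. By (A.6), the $\theta$-th moment of this bound is at most $32\Psi_t/\tau^\theta$. Since $\dim E\le p$ and $\min(1,x)\le x^\theta$, part (b) follows.

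The same estimate bounds the probability that any list in round $R$ is nonempty by $32\Psi_R/\tau^\theta$. Treating all those lists as empty can only shrink $E$, and it changes $E$ only on that event. This proves (d). ∎

### A.5 Proof of Theorem 1

Let $k_1=k\ln d$, so that $d\ge d/n\ge k_1^{C_0}$. Choose
$$\theta=1-\frac\delta{10},\qquad \alpha=\Big(\frac nd\Big)^{\delta/5},\qquad \gamma=k_1^{-6},\qquad J=1+\Big\lceil\frac{200}{\delta^2}\cdot\frac{\ln(mb/d)}{\ln(d/n)}\Big\rceil.$$
Recall that $p\ge d/(6k)$, $\ \sqrt\kappa\le k$ and $\Lambda\le3\ln d$. For large $C_0$, the conditions on $\alpha,\gamma,\Lambda$ in Lemma 4 hold, and so do
$$2\lambda\le\Big(\frac nd\Big)^{\delta^2/100}\le\frac1{2k},\qquad \tau p\ge d^{2-\delta/4},$$
$$\frac{6400\,kd}\tau\le\frac dn,\qquad C_2\sqrt\kappa\,k^{3/2}\Lambda^3\gamma\le(100k)^{-2}.$$

Suppose that an $\epsilon$-accurate protocol has $R\le k/J$ rounds, and take the strategy of Lemma 1. Apply Lemma 4 $J$ times and then delete the last round. Repeat until no rounds remain. This uses $RJ\le k<i$ layers. We check the hypotheses and the losses along the way.

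*Costs.* By part (a), each $\Psi_t$ stays below $(1+\frac1{2k})^kmb^\theta\le2mb^\theta$. Also $mb^\theta=m^{1-\theta}(mb)^\theta\le d^{\delta/10+(2-\delta)\theta}$. Hence at every stage
$$\Psi/(\tau p)^\theta\le2k\,d^{\delta/10-3\delta\theta/4}\le2k\,d^{-\delta/2}.$$
In particular $\Psi\le p^2$. All budgets stay above $\alpha^J\ge d^{-O(1/\delta)}\ge e^{-\sqrt p}$. So Lemma 4 applies each time.

*Removing a layer.* By part (b), every strategy in the sequence has
$$r\le\max(1/p,\ 64kd^{-\delta/2})\le(100k)^{-2}.$$
By part (c), each application loses at most $\sqrt3/(100k)$ in value.

*Deleting a round.* Before the $J$-th application, the last round has cost at most $2mb^\theta(2\lambda)^{J-1}$. We have $b\ge\tau$ and $d/n\le mb/d$. By part (d), the deletion loses at most
$$64(2\lambda)^{J-1}\,\frac{mb}d\cdot\frac d\tau\le\frac{(2\lambda)^{J-1}(mb/d)^2}{100k}\le\frac1{100k}.$$

The final strategy has no rounds and depth at least one. Its output is independent of its target, which is uniform on the sphere, so its value is at most $\sqrt r\le1/(100k)$. The initial value is therefore at most $(\sqrt3+2)/100<0.4$. This contradicts Lemma 1.

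Thus $R^*>k/J$. Since $k\ge k_*/20$ and $J\le202\,\delta^{-2}\ln(mb/d)/\ln(d/n)$, the theorem follows. ∎

## B Proof for Section 3.3: Optimality of Local Heavy Ball

### B.1 Exact Heavy Ball

**Lemma 5.** *Let $\bar\kappa>1$, $\ \bar\kappa^{-1}I\preceq B\preceq I$ and $\beta=(1-1/\sqrt{\bar\kappa})^2$. Consider*
$$z_{t+1}=z_t+\beta(z_t-z_{t-1})-(Bz_t-g),\qquad z_0=z_{-1}=0.$$
*Then $\|z_t-B^{-1}g\|\le2e^{-t/(2\sqrt{\bar\kappa})}\|B^{-1}g\|$, in both the Euclidean norm and the $B$-norm. The update matrix $\mathbf T$ of the pair $(z_t,z_{t-1})$ satisfies $\|\mathbf T^t\|\le2(t+1)$.*

*Proof.* For an eigenvalue $a$ of $B$, define $\phi\in[0,\pi/2]$ by $2\sqrt\beta\cos\phi=1+\beta-a$. After $t$ steps, the error in that eigendirection has been multiplied by
$$\beta^{t/2}\Big(\cos t\phi+(\cos\phi-\sqrt\beta)\frac{\sin t\phi}{\sin\phi}\Big),$$
interpreted by continuity at $\phi=0$. We have $1-\cos\phi\le\sin\phi$ and $|\sin t\phi|\le t\sin\phi$. So this factor has absolute value at most
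$$(2+t/\sqrt{\bar\kappa})\,e^{-t/\sqrt{\bar\kappa}}\le2e^{-t/(2\sqrt{\bar\kappa})}.$$
For $t\ge1$, the corresponding $2\times2$ block of $\mathbf T^t$ has entries $h_{t+1},-\beta h_t,h_t,-\beta h_{t-1}$, where $h_t=\beta^{(t-1)/2}\sin t\phi/\sin\phi$. The second claim follows from $|h_t|\le t$. ∎

### B.2 Proof of Theorem 2

We first allow real-valued messages, and then round them.

**Case 1: $m\le(d/n)^8$.** It suffices to use $O(k_*)$ rounds. Let $\hat H$ be the average of $xx^\top$ over all $N$ samples, and let $w_{\rm ls}$ be their least-squares solution. By Gaussian covariance concentration and Markov's inequality, with probability at least $0.9$ we have $H/2\preceq\hat H\preceq2H$ and
$$\|w_{\rm ls}-w_*\|_H^2\le4\Big\|\frac1N\sum\xi x\Big\|_{H^{-1}}^2\le\frac{80d}N\le\frac\epsilon{16}.$$
Apply Lemma 5 with $B=\hat H/2$, $\ g=Bw_{\rm ls}$ and $\bar\kappa=4\kappa$. Each step needs one average of local gradients. On the event above,
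$$\|z_T-w_{\rm ls}\|_H\le8e^{-T/(4\sqrt\kappa)}\le\sqrt\epsilon/4$$
for some $T=O(k_*)$. Thus $\|z_T-w_*\|_H^2\le\epsilon/4$.

**Case 2: $m>(d/n)^8$.** Run Algorithm 1 with
$$T_0=\lceil2k_*\rceil,\qquad s=\min\Big(T_0,\Big\lfloor\frac{\ln m}{4\ln(d/n)}\Big\rfloor\Big),\qquad S=\lceil T_0/s\rceil,$$
and put $T=sS\le2T_0$. The algorithm uses $9(S+1)$ rounds, which is within the stated bound. By (3.1), $s\le n$.

*One round of local steps.* For a Gaussian minibatch of size $M$ and any fixed $z$,
$$\mathbb E\|\hat Hz\|^2\le\big(1+(d+1)/M\big)\|z\|^2.$$
One local step therefore multiplies the second moment of $(z,z^-,g)$ by at most $Cds/n\le(d/n)^2$. So $s$ steps multiply it by at most $\sqrt m$.

Condition on $g$, and let $\mathbf z_r$ be the averaged pair after round $r$ of the epoch. The minibatches are independent. Hence $\mathbf z_r$ equals the result of $s$ exact steps from $\mathbf z_{r-1}$, with $B=H$, plus a martingale difference $\mathbf e_r$ satisfying
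$$\mathbb E\|\mathbf e_r\|^2\le\frac{36T}{\sqrt m}\big(\mathbb E\|\mathbf z_{r-1}\|^2+\|g\|^2\big).$$

*One epoch.* By Lemma 5, the pairs of the exact iteration have norm at most $5\kappa\|g\|$. Let $V$ be the largest mean squared distance between $\mathbf z_r$ and the corresponding exact pair. Orthogonality of the $\mathbf e_r$ and the bound on $\|\mathbf T^t\|$ give
$$V\le T\cdot4(T+1)^2\cdot\frac{36T}{\sqrt m}\big(2V+51\kappa^2\|g\|^2\big).$$
Since $m\ge k_*^{C_0}$, this implies $V\le m^{-1/4}\|g\|^2$. The deviation from the exact iteration is centered, and $H\preceq I$. With Lemma 5, the final $z$ therefore satisfies
$$\mathbb E\|z-H^{-1}g\|_H^2\le\vartheta\,\|g\|_{H^{-1}}^2,\qquad \vartheta=4\epsilon^2+m^{-1/4}.$$
Since $1/m\le\epsilon\le e^{-20}$, we have $2\vartheta\le10\epsilon^{1/4}\le\epsilon^{1/8}$.

*Nine epochs.* Let $\mathcal E=\mathbb E\|\bar w-w_*\|_H^2$ at the start of an epoch, and suppose $\mathcal E\le1$, as is true initially. Write $g=H(w_*-\bar w)+\mathbf n$. The noise $\mathbf n$ is centered and is an average over at least $N/36$ samples. Gaussian fourth moments give
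$$\mathbb E\|\mathbf n\|_{H^{-1}}^2\le\frac{36\,(d+(d+1)\mathcal E)}N\le\frac{108d}N.$$
The error after the epoch is $(z-H^{-1}g)+H^{-1}\mathbf n$, so its mean square satisfies
$$\mathcal E^+\le\epsilon^{1/8}\mathcal E+432d/N\le1.$$
After nine epochs, $\mathcal E\le\epsilon^{9/8}+864d/N\le\epsilon/5$. Markov's inequality bounds the failure probability by $1/5$.

**Finite messages.** Round each transmitted coordinate, randomly and without bias, to a neighboring multiple of $d^{-5}$.

In Case 1, Lemma 5 shows that this moves the output by $O(T^2d^{-4})$. In Case 2, it adds at most $d^{-9}$ to each $\mathbb E\|\mathbf e_r\|^2$ and at most $\kappa d^{-9}$ to $\mathbb E\|\mathbf n\|_{H^{-1}}^2$, so it adds $O(d^{-8})$ to the final bound on $\mathcal E$. Both effects are negligible because $\epsilon\ge1/d$.

There are at most $d^2$ messages. By the bounds above, each has second moment at most $d^3$, where in Case 1 we restrict to the good event. So all transmitted coordinates lie in $[-d^5,d^5]$, except with additional probability at most $d^{-5}$. Clipping to this interval gives messages of $O(d\ln d)$ bits, and the total failure probability stays below $1/3$. ∎

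## C Preliminary: Useful Lemmas

**Lemma 6.** (Rounding and lists) *Every unit vector $w\in\mathbb R^h$ has a random rounding $\hat w\in\mathcal L_h$ with $\mathbb E\hat w\hat w^\top\succeq ww^\top$. A random list in $\mathcal L_h$ with expected length at most $\mu$ has entropy at most $\mu\,(3h+1+\ln(1+1/\mu))$.*

*Proof.* Round each coordinate without bias to a neighboring multiple of $h^{-1/2}$. Then $\|\hat w-w\|\le1$ and $\mathbb E\hat w=w$, which proves the first claim.

The lattice cubes centered at the points of $\mathcal L_h$ lie in a ball of radius $5/2$. Comparing volumes gives $|\mathcal L_h|\le(\frac52\sqrt{2\pi e})^h\le e^{3h}$. The entropy of the length is at most that of a geometric variable with mean $\mu$, namely $\ln(1+\mu)+\mu\ln(1+1/\mu)$. The entries contribute at most $3h\mu$. ∎

**Lemma 7.** (Matrix lower tail) *Let $X_a$ be finitely many independent $h\times h$ random matrices with $0\preceq X_a\preceq cI$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le c\ln(h+1)$ such that*
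$$\tfrac12\sum_a\mathbb EX_a\preceq\sum_aX_a+\zeta I.$$

*Proof.* Scale so that $c=1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\mathbb Ee^{-X_a}\preceq-\frac12\mathbb EX_a$. For a fixed symmetric $B$ and a random symmetric $X$, Lieb's theorem gives
$$\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}e^{B+\log\mathbb Ee^X}$$
(Tropp, 2012, Corollary 3.3). Applying this to each summand in turn yields
$$\mathbb E\operatorname{tr}\exp\Big(\tfrac12\sum_a\mathbb EX_a-\sum_aX_a\Big)\le h.$$
Let $\zeta$ be the positive part of the largest eigenvalue of the exponent. Then $\mathbb Ee^\zeta\le h+1$, and Jensen's inequality completes the proof. ∎

**Lemma 8.** (Matrix Rademacher series; Tropp, 2015, Theorem 4.1.1) *For fixed $p\times p$ matrices $K_j$ and independent uniform signs $\varepsilon_j$,*
$$\mathbb E\Big\|\sum_j\varepsilon_jK_j\Big\|\le\sqrt{2\ln(2p)}\ \max\Big(\Big\|\sum_jK_j^\top K_j\Big\|,\Big\|\sum_jK_jK_j^\top\Big\|\Big)^{1/2}.$$

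**Lemma 9.** (Conditional means) *Suppose that $\mathbb Ee^{\langle X,\Xi\rangle}\le e^{\|X\|_F^2}$ for all $X$. Then every discrete random variable $W$ satisfies*
$$\mathbb E\big\|\mathbb E[\Xi\mid W]\big\|_F^2\le4\,\mathrm{Ent}(W).$$

*Proof.* Let $\Delta=\mathbb E[\Xi\mid W=\mathsf w]$. Jensen's inequality gives $\Pr(W=\mathsf w)\,e^{\langle X,\Delta\rangle}\le e^{\|X\|_F^2}$. Taking $X=\Delta/2$ yields $\|\Delta\|_F^2\le4\ln(1/\Pr(W=\mathsf w))$. Average over $\mathsf w$. ∎
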